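# The noise tolerance of doubly-stochastic mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly-stochastic mining (S²M) compares each training example with $B$ negatives sampled from $K$ labels, and then keeps the hardest fraction $\alpha<1$ of the examples. Either step alone can be consistent for top-$r$ retrieval. We ask when their combination is, for $r\ge2$, uniformly sampled negatives, unrestricted scorers and large minibatches.

We first show that convex ordered weighted losses and the sampled softmax fail at arbitrarily small noise whenever $B\le K-2$. We then consider all *additive* losses, which sum a monotone convex function of the positive score and a symmetric monotone convex function of the negative scores. For fixed $r$, $B\ge2$ and $B/K\to0$, the largest Bayes risk up to which such a loss can guarantee consistency is
$$\frac1{r+1}\Big[1-\frac{(1-\alpha)\,r}{\min(B,r)}\Big]_+-o(1).$$
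An explicit loss attains this value. Finally, if $rB\le\alpha(K-1)$, every additive loss that tolerates some noise has, on a simple instance, a sampled gradient whose relative second moment is at least $2^{-r}((K-1)/B)^{(1-\alpha)r}$.

## 1 Introduction

A retrieval model returns a short list of labels for each query. Its training usually involves *label sampling*, since scoring every label is too expensive (Reddi et al., 2019). It may also involve *example mining*, which keeps only the largest losses so that small subpopulations are not neglected (Fan et al., 2017; Kawaguchi and Lu, 2020).

Rawat et al. (2020) combine the two in S²M. Their Proposition 2 shows that example mining with the full softmax is consistent for sufficiently long lists. By its proof, length $r\ge\exp(H(Y|X)/\alpha)$ suffices, so any $r\ge2$ will do at low noise. That guarantee concerns a loss which reads every label. One is thus led to ask: *how much of it can be retained once labels are sampled?*

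We measure the answer by the *noise tolerance*, the largest Bayes risk below which consistency always holds. For $r\ge2$ and the population objective of S²M, our contributions are as follows.

(i) The convex ordered weighted losses used by S²M, and the sampled softmax, have tolerance zero if even one negative is left out of the sample (Proposition 1).

(ii) For $K\ge r^3$, we bound the tolerance of every additive loss. For $B\ge2$, we construct a loss that meets the bound up to a term vanishing with $B/K$ (Proposition 2, Theorem 3).

(iii) For $rB\le\alpha(K-1)$, an additive loss with positive tolerance must have highly variable gradients (Proposition 4).

Contribution (ii) gives an exchange rate between the two kinds of mining. Without example mining, one negative suffices for every $r$. With it, an additive loss on a large label set needs more than $(1-\alpha)r$ negatives. With $r$ negatives the tolerance approaches $\alpha/(r+1)$, and no additive loss exceeds this even if it reads all labels.

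## 2 Background and notation

Throughout, $2\le r\le K-1$, $1\le B\le K-1$ and $0<\alpha<1$. We write $\beta=B/(K-1)$, and $u_m$ for the uniform distribution on $[m]\subseteq[K]$.

### 2.1 Retrieval with sampled negatives

Let $(X,Y)\sim D$, with $X$ in an infinite instance space and $Y\in[K]$. Let $p_x$ be the law of $Y$ given $X=x$. The negatives $N$ form a uniformly random $B$-subset of $[K]\setminus\{Y\}$. A scorer $f$ incurs the loss $\ell(f_Y(X);f_N(X))$.

A *sampled loss* is a convex function $\ell(a;b)$ on $\mathbb R\times\mathbb R^B$ that is bounded below, nonincreasing in $a$, and symmetric and nondecreasing in $b$. We normalise $\inf\ell=0$. We consider three families.

- *Additive* losses have the form $\phi(a)+\chi(b)$. We normalise $\inf\phi=\inf\chi=0$.
- *Binary ordered weighted* losses are additive losses with $\chi(b)=\sum_i\vartheta_i\psi(b_{[i]})$. Here $b_{[i]}$ is the $i$th largest entry, $\vartheta_1\ge\dots\ge\vartheta_B\ge0$, and $\psi$ is convex and nondecreasing. They include the S²M loss for any convex nonincreasing margin function and any number of hardest negatives.
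- *Shift-invariant* losses are unchanged when a constant is added to all scores. They include the sampled softmax and the convex pairwise losses of Reddi et al. (2019).

### 2.2 The population objective

S²M averages the $k'$ largest sampled losses in a minibatch of size $M$. As $M\to\infty$ with $k'/M\to\alpha$, this becomes the conditional value-at-risk (CVaR; Rockafellar and Uryasev, 2000)
$$L_\alpha(f)=\min_{t}\Big\{t+\frac1\alpha\,\mathbb E\big[\ell(f_Y(X);f_N(X))-t\big]_+\Big\}.$$
The expectation includes $N$, because the algorithm ranks realised losses. Lemma 1 of Rawat et al. (2020) moves the expectation over $N$ inside the ranking, but that step gives only an inequality. For example, the maximum of two independent fair $0/1$ losses has mean $3/4$, while each has mean $1/2$.

### 2.3 Noise tolerance

A *decoder* maps score vectors to $r$-subsets of $[K]$. Let $R(f)$ be the probability that the decoded set misses $Y$. A *top-$r$ set* of a vector is an $r$-set of maximal total weight. Predicting a top-$r$ set of $p_X$ attains the Bayes risk $R^*(D)$.

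A loss and decoder are *consistent on $D$* if $R(f^{(q)})\to R^*(D)$ whenever $L_\alpha(f^{(q)})\to\inf L_\alpha$, the infimum being over all measurable scorers. The *noise tolerance* is
$$\operatorname{tol}(\ell)=\sup\{\rho\ge0:\text{ some decoder makes }\ell\text{ consistent on all }D\text{ with }R^*(D)<\rho\}.$$
Our impossibility results allow any decoder. Our construction returns the $r$ highest scores, with ties broken arbitrarily.

## 3 Consistency of doubly-stochastic mining

We now state the results. All proofs are in Appendix A.

### 3.1 Standard losses tolerate no noise

Label sampling alone need not harm consistency. With one negative and the logistic loss, the average loss is minimised at $f_y=\log\frac{(K-1)p_y}{1-p_y}$, which orders the labels correctly. Example mining changes this.

**Proposition 1.** *Let $B\le K-2$, and let $\ell$ be a binary ordered weighted or shift-invariant sampled loss. For every decoder and every $\varepsilon>0$, consistency fails on some finitely supported distribution whose top-1 Bayes risk and conditional entropy $H(Y|X)$ are both below $\varepsilon$. In particular, $\operatorname{tol}(\ell)=0$.*

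The low-noise guarantee for the full softmax therefore has no counterpart for the sampled softmax, at any list length $2\le r\le K-1$. The proposition also covers every additive loss with $B=1$.

### 3.2 A loss with positive tolerance

The remedy is to penalise negatives only when several of them score highly together. For $2\le n\le\min(B,r)$ and $\varepsilon>0$, define the additive loss
$$\ell_n(a;b)=[1-a]_++\frac\kappa2\sum_{T\subseteq[B],\,|T|=n}\Big[\sum_{i\in T}b_i-(n-1)\Big]_+^2,\qquad \kappa=\frac{(1+\varepsilon)\binom{K-1}n}{n\binom rn\binom Bn}.$$
Put $\delta_n=(n^2+1)\binom rn\beta^{n-1}$.

**Proposition 2.** *The loss $\ell_n$, with the top-$r$ decoder, is consistent on every $D$ such that*
$$1-\frac nr+\frac{n(r+1)}r\,R^*(D)+\varepsilon+\delta_n<\alpha.$$

The only kink of $\ell_n$ is at $a=1$. The constant $\kappa$ is just large enough to stop $r+1$ labels from reaching it together. For $n=r$, the condition reads $(r+1)R^*+\varepsilon+(r^2+1)\beta^{r-1}<\alpha$.

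### 3.3 The optimal trade-off

Our main result is that, up to $\delta_n$, no additive loss does better.

**Theorem 3.** *Let $K\ge r^3$ and $n=\min(B,r)$, and put*
$$\tau=\frac1{r+1}\Big[1-\frac{(1-\alpha)r}n\Big]_+.$$
*Every additive loss has $\operatorname{tol}(\ell)\le\tau$. If $B\ge2$, then*
$$\tau-\delta_n\ \le\ \sup_{\ell\text{ additive}}\operatorname{tol}(\ell)\ \le\ \tau.$$

The loss may depend on $K$, $B$, $r$ and $\alpha$, and need not be smooth. For example, take top-10 retrieval among at least 1000 labels, keeping a quarter of the examples. With seven or fewer negatives, no additive loss tolerates any noise.

### 3.4 The price in variance

The penalty in $\ell_n$ is large and rarely active. We now show that this is unavoidable.

Consider an additive loss at an instance with label distribution $u_{r+1}$. The impossible labels may be scored $-\infty$, and the others may share a score $a$. Define
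$$\chi_j(a)=\chi(\underbrace{a,\dots,a}_{j},-\infty,\dots,-\infty)$$
as a monotone limit, so that $\chi_0=0$. With $J=|N\cap[r+1]|$, the expected loss is $\phi(a)+\mathbb E\chi_J(a)$.

Call subgradients $\xi_j\in\partial\chi_j(a)$ *balancing* if $-\mathbb E\xi_J\in\partial\phi(a)$. In that case $a$ is optimal, and $\xi_J\ge0$ is the total gradient that one label sample places on the possible labels among its negatives.

**Proposition 4.** *Let $r\beta\le\alpha$, and let $\ell$ be additive with $\operatorname{tol}(\ell)>0$. Then balancing subgradients exist, and any such subgradients satisfy $\mathbb E\xi_J>0$ and*
$$\frac{\mathbb E\,\xi_J^2}{(\mathbb E\,\xi_J)^2}\ \ge\ 2^{-r}\beta^{-(1-\alpha)r}.$$

For $r=10$, $\alpha=1/4$ and $\beta=1/100$, the ratio exceeds $10^{11}$.

The exponent is optimal up to rounding when $1\le(1-\alpha)r<B$. Take $n=\lfloor(1-\alpha)r\rfloor+1$, so that $\ell_n$ has positive tolerance for small $\beta$ and $\varepsilon$. Its $\xi_J$ is proportional to $\binom Jn$, so the ratio is at most
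$$\binom rn\Big/\,\mathbb E\binom Jn=\binom{K-1}n\Big/\binom Bn\le(e/\beta)^n.$$

## 4 Analysis of the trade-off

The impossibility half of Theorem 3 has three steps:

(i) we reduce the CVaR to a truncated loss at a single instance;

(ii) we show that an instance with $r+1$ equally likely labels must have all its samples mined;

(iii) we deduce that, for $B<r$, an instance with $r$ equally likely labels must have at least a fraction $1-B/r$ mined, although its Bayes risk is zero.

### 4.1 Warm-up: from the CVaR to one instance

For $p\in\mathbb R_+^K$, $f\in\mathbb R^K$ and a level $t$, let
$$\Lambda_t(p,f)=\sum_yp_y\,\mathbb E_{N\mid y}[\ell(f_y;f_N)-t]_+,\qquad G(p,t)=\inf_f\Lambda_t(p,f).$$
The function $G(p,\cdot)$ is convex. Let $\mu(p,t)$ be minus its right derivative. For a probability vector $p$, this lies in $[0,1]$ and measures the fraction of samples that must be mined.

Call $t$ *separating* if any nonzero $p,p'$ for which $\Lambda_t(p,\cdot)$ and $\Lambda_t(p',\cdot)$ share a minimising sequence also share a top-$r$ set.

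**Lemma 5.** *Let $\ell$ be a sampled loss and $D$ be finitely supported. The function $t\mapsto t+\mathbb E\,G(p_X,t)/\alpha$ has a minimiser $t\ge0$, and $\mathbb E\,\mu(p_X,t)\le\alpha$.*

*If $t$ is not separating, then for every decoder and $\eta\in(0,1)$, consistency fails on a mixture $(1-\eta)D+\eta D'$, where $D'$ is supported on three new instances. In particular, $t$ is separating if $R^*(D)<\operatorname{tol}(\ell)$.*

### 4.2 From $r+1$ labels to $r$ labels

A partly mined group of samples can absorb a small change in $p$ while the optimal scores stay fixed. A separating level cannot allow this among labels tied across rank $r$. Together with a continuity argument, this gives the next lemma.

**Lemma 6.** *If $\ell$ is additive and $t\ge0$ is separating, then $\mu(u_{r+1},t)=1$.*

Removing one of the $r+1$ labels reduces the gradient from the negatives by a limited amount. Let $J'=|N\cap[r]|$ when $Y\sim u_r$.

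**Lemma 7.** *Under the assumptions of Lemma 6, suppose also that $r\beta<1$. Then balancing subgradients exist, and any such subgradients satisfy $\mathbb E\xi_J>0$ and*
$$1-\frac{\mathbb E[J\xi_J]}{r\,\mathbb E\xi_J}\ \le\ \max\{\mu(u_r,t),\ \mathbb P(J'\ge1)\}.$$

Since $J\le B$, the left side is at least $1-B/r$. Mixing $u_r$ with $u_{r+1}$ then yields Theorem 3. The same inequality forces the gradient onto the rare samples with large $J$, which yields Proposition 4.

### 4.3 Relation to existing work

For binary classification, Steinwart (2003) identified twice the Bayes risk as the critical parameter of the $\nu$-SVM. Fan et al. (2017, Theorem 1) showed that average top-$k'$ minimisation is calibrated when $\alpha$ exceeds the optimal normalised surrogate risk. They also gave a necessary condition of the form $\alpha\ge R^*$. Rawat et al. (2020) adapted the sufficient condition to the full softmax. None of these guarantees involves sampled labels.

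Without example mining, top-$r$ calibration has been studied by Lapin et al. (2016), Yang and Koyejo (2020) and Cortes et al. (2024), and under label sampling by Reddi et al. (2019). The last of these takes $B\ge r$ as part of its design. We know of no earlier result in which example mining forces a minimum number of negatives.

Two of our ingredients are borrowed. That a kink makes one score optimal for a range of label distributions underlies the sparseness trade-off of Bartlett and Tewari (2007). Our notion of a separating level follows the necessary condition for calibration of Ramaswamy and Agarwal (2016).

## 5 Conclusion and future work

For additive losses with $r\ge2$ fixed and $B/K\to0$, we have determined how much noise doubly-stochastic mining can tolerate. The optimal loss marks this limit, and its variance makes it unattractive in practice.

Three questions remain. Theorem 3 does not cover losses that couple the positive and negative scores, although Proposition 1 rules out the shift-invariant ones. Our counterexamples have positive excess risk, but we give no uniform lower bound on its size. Finite minibatches and restricted scorers also need a separate analysis.

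## A Proofs

The proofs of Lemmas 5–7 do not use Propositions 1, 2 and 4 or Theorem 3. We first collect three facts.

**Certificates.** A *certificate* for $(p,f,t)$ assigns to each pair $(y,N)$ a subgradient $g(y,N)\in\mathbb R^K$ of $f\mapsto\ell(f_y;f_N)$ and a weight $w(y,N)\in[0,1]$. The weight must be $1$ if the loss exceeds $t$ and $0$ if it is below $t$. We also require
$$\sum_yp_yv_y=0,\qquad\text{where } v_y=\mathbb E_{N\mid y}[w(y,N)g(y,N)].\tag{1}$$
Its *mass* is $\sum_yp_y\mathbb E_{N\mid y}w(y,N)$.

By the sum and chain rules for finite convex functions, a certificate of mass $m$ exists exactly when $(0,-m)$ is a subgradient of $\Lambda$ in $(f,t)$. Equivalently, $f$ is a minimiser and $-m\in\partial_tG(p,t)$. So at any minimiser, the least mass of a certificate is $\mu(p,t)$.

Minimisers can be averaged, and so can the pairs $(w,wg)$. Both may therefore be taken invariant under any group of label permutations fixing $p$.

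**Existence of minimisers.** Let $\ell$ be additive and $t\ge0$ separating. Then $\phi$ and $\chi$ are nonconstant. Otherwise, constant scores tending to $-\infty$ or $+\infty$ would be minimising for every $p$.

If $p$ has full support, a bound on $\Lambda_t(p,f)$ bounds each score from below, through $\phi$. It then bounds each score from above, since $\chi$ is symmetric and has a nonzero nonnegative subgradient. So a minimiser exists.

**Labels of mass zero.** If $p$ is supported on $S$, we may set the scores outside $S$ to $-\infty$. The limiting losses are finite and convex in $f_S$, so certificates apply on $\mathbb R^S$. A minimiser there gives a minimising sequence in $\mathbb R^K$ on replacing $-\infty$ by $-q$.

### Proof of Proposition 1

Take one instance with $p=(1-\rho,\frac\rho{K-1},\dots,\frac\rho{K-1})$, where $0<\rho<\min(1-\alpha,\frac12)$. Let $t$ be given by Lemma 5. It suffices to show that $t$ is not separating, since we can then take $\rho$ and $\eta$ small. Suppose that it is.

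There is a minimiser of the form $f=(a,b,\dots,b)$. For additive losses this was shown above. A shift-invariant $\ell$ must be nonconstant, so it has a subgradient with a negative first entry and some positive other entry. The objective depends only on $a-b$. It diverges as $a-b\to-\infty$ through the samples with positive label 1, and as $a-b\to+\infty$ through those with $1\in N$.

Take a certificate of mass $\mu(p,t)\le\alpha<p_1$. In the ordered weighted case, we first adjust it. By the chain rule, the entry of $g(y,N)$ at a negative $j\ge2$ is $\lambda_j\zeta_j$, where $\zeta_j\in\partial\psi(b)$, $\lambda\ge0$ and $\sum_{j\in N}\lambda_j=\sum_i\vartheta_i>0$. Replace all these $\zeta_j$ by their average $\zeta$ over $(y,N,j)$, weighted by $p_yw\lambda_j$. This preserves the first coordinate of (1) and the sum of the others.

In either case, now average over permutations of $\{2,\dots,K\}$ to obtain an invariant certificate. All samples with positive label 1 have the same weight $\theta<1$. Their subgradients have an entry $g_0$ at label 1 and an entry $\gamma\ge0$ at each negative. For $y\ge2$, the vector $v_y$ has an entry $A$ at $y$, an entry $C$ at the other labels in $\{2,\dots,K\}$, and a first entry independent of $y$. Hence, for any zero-sum $d$ supported on $\{2,\dots,K\}$,
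$$\sum_yd_yv_y=(A-C)d.\tag{2}$$

If $v_1=0$, the certificate remains valid after setting $p_1=0$. Every top-$r$ set of $p$ contains label 1, and none of the modified vector does. This contradicts separation. So $0<\theta<1$ and $(g_0,\gamma)\ne0$. In particular, the samples with positive label 1 have loss exactly $t$.

We claim that $f$ is optimal for $p+d$, for every small $d$ as above.

*Case $\gamma>0$.* Replace $w(1,N)$ by $\theta-h\sum_{j\in N}d_j$. This changes $v_1$ by $-h\gamma c\,d$, where
$$c=\mathbb P(2\in N,\,3\notin N\mid Y=1)=\frac{B(K-1-B)}{(K-1)(K-2)}>0.$$
By (2), the choice $h=(A-C)/(p_1\gamma c)$ gives a certificate for $p+d$.

*Case $\gamma=0$.* The loss is not shift-invariant, since that would give $g_0=-B\gamma=0$. For an ordered weighted loss, $\gamma=\zeta\sum_i\vartheta_i/B$ and $C$ is a multiple of $\zeta$. Hence $C=0$, and coordinate 2 of (1) gives $A=0$. By (2), the same certificate works for $p+d$.

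Now choose $d_2,\dots,d_K$ distinct. Since $1\le r-1\le K-2$, the vectors $p+d$ and $p-d$ have unique and different top-$r$ sets. This contradicts separation. ∎

### Proof of Proposition 2

Fix a probability vector $p$. Write $z=1-f$, $z(T)=\sum_{j\in T}z_j$ and $c=(1+\varepsilon)/(n\binom rn)$. Below, $T$ ranges over $n$-subsets of $[K]$. The expected loss is
$$\Phi(z)=\sum_yp_y[z_y]_++\frac c2\sum_Tp(T^c)\,[1-z(T)]_+^2.$$
Raising negative coordinates to $0$, and then lowering coordinates above $1$ to $1$, does not increase $\Phi$. So $\Phi$ has a global minimiser in $[0,1]^K$. At any such minimiser put
$$F(T)=c\,p(T^c)[1-z(T)]_+,\qquad F_y=\sum_{T\ni y}F(T).$$
Optimality gives
$$F_y\le p_y,\quad\text{with equality if }z_y>0.\tag{3}$$

**Step 1: minimising $\Phi$ finds a top-$r$ set.** Let $z\in[0,1]^K$ be a minimiser. Let $H$ be an $r$-set with $z_i\le z_j$ for all $i\in H$ and $j\notin H$. Suppose that $p_i<p_j$ for one such pair.

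Comparing $U\cup\{i\}$ with $U\cup\{j\}$, for $U$ containing neither label, shows that $F_j\le F_i$. Thus $F_j\le p_i<p_j$, and (3) gives $z_j=0$. So $z$ vanishes on $S=H\cup\{j\}$. Each label of $S$ is avoided by $\binom rn$ of the $n$-subsets of $S$. Therefore
$$p(S)\ge\sum_{y\in S}F_y\ge nc\sum_{T\subseteq S}p(T^c)\ge nc\binom rnp(S)=(1+\varepsilon)p(S).$$
This is impossible, since $p(S)\ge p_j>0$. So $H$ is a top-$r$ set of $p$.

Clipping and taking limits preserve weak inequalities between scores. By compactness, along any minimising sequence for $\Phi$ the decoder eventually returns only top-$r$ sets of $p$.

**Step 2: few samples are active.** Let $H$ be a top-$r$ set of $p$, and put $\rho=p(H^c)$. Fix a minimiser $z\in[0,1]^K$. If $\rho=0$, choose it with $z=1$ outside $H$.

By (3), $\sum_{T\not\subseteq H}F(T)\le\sum_{j\notin H}F_j\le\rho$. Also
$$\sum_{T\subseteq H}F(T)\le c\Big[(1-\rho)\binom{r-1}n+\rho\binom rn\Big]=\frac{1+\varepsilon}n\Big(1-\frac nr+\frac{n\rho}r\Big).$$
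Consequently
$$\sum_yF_y=n\sum_TF(T)\le1-\frac nr+\frac{n(r+1)}r\rho+\varepsilon.\tag{4}$$

Call $T$ *special* if $z(T)\le1-1/n$. Since $n\le r$, we have $p(T^c)\ge\rho$, so a special set has $F(T)\ge c\rho/n$. If $\rho>0$, at most $n/c$ special sets are not contained in $H$. If $\rho=0$, there are none. In total there are at most $(n^2+1)\binom rn$ special sets.

Let $I(N)$ indicate that the negative term of $\ell_n$ is positive at $z$. Suppose that $z_Y=0$ and $I(N)=1$. Then some $T\subseteq N$ has $z(T)<1$. Replacing a member of $T$ with the largest $z$-value by $Y$ gives a special set whose other $n-1$ members lie in $N$. A union bound gives
$$\mathbb P(z_Y=0,\ I(N)=1)\le\delta_n.\tag{5}$$

**Step 3: truncation gains little.** Put $\theta_y=F_y/p_y$ when $p_y>0$, and $w=\max(\theta_Y,I(N))$. By (3)–(5),
$$\mathbb Ew\le m(p):=1-\frac nr+\frac{n(r+1)}r\rho+\varepsilon+\delta_n.$$
Write $\ell_n=\phi+\chi$. For any scores $f'$ and $t\ge0$,
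$$[\ell_n-t]_+\ge w(\ell_n-t)\ge\theta_Y\phi(f'_Y)+I(N)\chi(f'_N)-wt.$$
The expectation of the first two terms on the right is convex in $f'$. At $f'=1-z$ it equals $\Phi(z)=G(p,0)$. It also has a zero subgradient there, with the two terms contributing $-F_y$ and $F_y$ in coordinate $y$. Here we use that samples with $I(N)=0$ have zero negative term and zero gradient. Hence
$$G(p,t)\ge G(p,0)-t\,m(p).\tag{6}$$

**Step 4: consistency.** Let $G_0=\mathbb E\,G(p_X,0)$. This is the infimum of the expected loss, since near-minimisers can be chosen measurably from a countable dense set. Taking $t=0$ gives $\inf L_\alpha\le G_0/\alpha$.

By assumption, $\bar m=\mathbb E\,m(p_X)<\alpha$. Let $f^{(q)}$ be minimising for $L_\alpha$, with optimal levels $t_q\ge0$. By (6),
$$L_\alpha(f^{(q)})\ge G_0/\alpha+t_q(1-\bar m/\alpha),$$
so $t_q\to0$. The expected loss of $f^{(q)}$ is at most $t_q+\alpha L_\alpha(f^{(q)})$, and therefore tends to $G_0$.

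Every subsequence thus has a further subsequence that is minimising for $\Phi$ at almost every instance. Step 1 and bounded convergence give $R(f^{(q)})\to R^*$. ∎

### Proof of Theorem 3

The lower bound on the supremum follows by rearranging Proposition 2 and letting $\varepsilon\to0$.

For the upper bound, suppose that $\operatorname{tol}(\ell)>\tau$. Choose $\rho$ with $\tau<\rho<\min(\operatorname{tol}(\ell),\frac1{r+1})$. Let $D$ have two instances, with label distributions $u_{r+1}$ and $u_r$ and masses $\omega=(r+1)\rho$ and $1-\omega$. Then $R^*(D)=\rho$, so the level $t$ of Lemma 5 is separating.

Lemma 6 gives $\mu(u_{r+1},t)=1$. We also have $\mu(u_r,t)\ge1-n/r$. This is trivial if $B\ge r$. If $B<r$, then $r\beta<1$ and
$$\mathbb P(J'\ge1)\le\frac{(r-1)^2}{r^3-1}<\frac1r\le1-\frac Br,$$
so it follows from Lemma 7 and $J\le B$.

Lemma 5 now gives $\alpha\ge\omega+(1-\omega)(1-n/r)$. Equivalently, $\omega\le1-(1-\alpha)r/n$, which contradicts $\rho>\tau$. ∎

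### Proof of Proposition 4

Apply Lemma 5 to one instance with label distribution $u_r$, which has Bayes risk zero. The resulting level is separating and has $\mu(u_r,t)\le\alpha$. Also $\mathbb P(J'\ge1)\le r\beta\le\alpha$. Lemma 7 gives existence, positivity, and
$$\mathbb E[J\xi_J]\ge(1-\alpha)r\,\mathbb E\xi_J.$$
Apply Jensen's inequality under the law of $J$ reweighted by $\xi_J$, followed by Cauchy–Schwarz:
$$\beta^{-(1-\alpha)r/2}\,\mathbb E\xi_J\le\mathbb E[\xi_J\beta^{-J/2}]\le\big(\mathbb E\xi_J^2\cdot\mathbb E\beta^{-J}\big)^{1/2}.$$
Finally, $\mathbb P(J=j)\le\binom rj\beta^j$, so $\mathbb E\beta^{-J}\le2^r$. ∎

### Proof of Lemma 5

Let $\ell_0=\inf_c\ell(c;c,\dots,c)$. The objective is strictly decreasing for $t<0$, since $\alpha<1$, and it equals $t$ for $t\ge\ell_0$. So it has a minimiser $t\in[0,\ell_0]$. Its right derivative there is nonnegative, which gives $\mathbb E\mu(p_X,t)\le\alpha$.

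Suppose that $t$ is not separating. Then two probability vectors share a minimising sequence but no top-$r$ set. Pass to a subsequence on which the decoder is constant. Its output is suboptimal for one of the two vectors, which we call $p$.

By monotonicity, $G(u_1,s)=[-s]_+$. By symmetrisation, $G(u_K,s)=[\ell_0-s]_+$. At $s=t$, these functions have subgradients $0$ and $-1$ respectively. Put $\omega=\min(\alpha,1-\alpha)$ and $m=\mu(p,t)$. Let $D'$ have label distributions $p$, $u_K$ and $u_1$, with respective masses
$$\omega,\qquad\alpha-\omega m,\qquad1-\alpha-\omega(1-m).$$
These are nonnegative and sum to one, and $-\alpha\in\partial_t\mathbb E_{D'}G(p_X,t)$. So $t$ is optimal for $D'$, and hence for $(1-\eta)D+\eta D'$.

Choose a minimising sequence for $\Lambda_t$ at each instance of the mixture, using the subsequence above at $p$. The resulting scorers are minimising for $L_\alpha$, and their excess retrieval risk is bounded away from zero.

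The last assertion follows because the mixture has Bayes risk at most $R^*(D)+\eta$. ∎

### Proof of Lemma 6

Let $S=[r+1]$ and $\pi_j=\mathbb P(J=j)$. We consider only $j$ with $\pi_j>0$. For $\nu\in[0,1]$, put $p^\nu=\mathbf 1_S+\nu\mathbf 1_{S^c}$.

A minimiser of $\Lambda_t(p^\nu,\cdot)$ exists for $\nu>0$. For $\nu=0$, note that $a\mapsto\mathbb E\chi_J(a)$ is nonconstant. Otherwise each $\chi_j$ would vanish. Scores tending to $+\infty$ on $S$, and fast enough to $-\infty$ elsewhere, would then be minimising for every $p$ supported on $S$, contradicting separation. So $\phi(a)+\mathbb E\chi_J(a)$ diverges in both directions, and a minimiser exists on $\mathbb R^S$.

**Step 1: there are no fractional weights.** Take a minimiser and a certificate, both invariant under permutations preserving $S$. A sample with positive label in $S$ has a weight $w_j$ depending only on $j=|N\cap S|$. Put $W=\sum_j\pi_jw_j$.

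By weighted averaging, we may assume that these samples all use the same subgradient $-\sigma\le0$ of $\phi$. Let $\xi_j\ge0$ be the sum of their subgradient entries over $N\cap S$, and put $C=\frac1r\sum_j\pi_jw_j\xi_j$.

For $y\in S$, the vector $v_y$ has entry $-\sigma W$ at $y$ and entry $C$ elsewhere in $S$. Its entries outside $S$ do not depend on $y$. So for zero-sum $d$ supported on $S$,
$$\sum_yd_yv_y=-(\sigma W+C)d.\tag{7}$$

The minimiser cannot be optimal for $p^\nu+d$ for all small such $d$. Indeed, if $d$ is a small positive multiple of $\mathbf 1_S-(r+1)\mathbf 1_{\{y\}}$, then the unique top-$r$ set is $S\setminus\{y\}$, and $y\in S$ is arbitrary.

If $\sigma W=0$, all contributions to a coordinate of (1) in $S$ are nonnegative, so $C=0$. By (7), the certificate then works for every small $d$, which we have just excluded. Hence $\sigma>0$.

Suppose that $0<w_j<1$ for some $j$. The corresponding samples have loss exactly $t$. For positive label $y\in S$, change their weight to $w_j-hd_y/(1+d_y)$. The left side of (1) for $p^\nu+d$ becomes
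$$\big[-(\sigma W+C)+h\pi_j(\sigma+\xi_j/r)\big]d.$$
A fixed $h$ makes this vanish, and the new weights lie in $[0,1]$ for small $d$. This is again excluded. So every $w_j$ is $0$ or $1$, and $W$ lies in a finite set independent of $\nu$.

**Step 2: $W$ does not depend on $\nu$.** Let $\Gamma_\nu(s)$ be the infimum of the objective for $p^\nu$ when positive labels in $S$ use level $s$ and the others use level $t$. This is convex in $s$. By the subgradient calculation used for certificates, $-\partial\Gamma_\nu(t)$ is the set of possible values of $(r+1)W$. It is an interval contained in a finite set. So $\Gamma_\nu$ is differentiable at $t$, and $W=W(\nu)$ is unique.

For fixed $s$, the map $\nu\mapsto\Gamma_\nu(s)$ on $[0,\infty)$ is an infimum of nondecreasing affine functions. It is therefore concave, nondecreasing and upper semicontinuous, and hence continuous. When convex functions converge pointwise, their derivatives converge at any point where they and their limit are differentiable. So $W(\nu)$ is continuous on $[0,1]$. As it takes finitely many values, it is constant.

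At $\nu=1$, a constant score vector is optimal, and every sample has loss $\ell_0$. We must have $\ell_0>t$, since otherwise this vector would be optimal for every $p$. Hence $W(1)=1$. So $W(0)=1$, which is the claim. ∎

### Proof of Lemma 7

Write $\pi_j=\mathbb P(J=j)$ and $\pi'_j=\mathbb P(J'=j)$. The assumption $rB<K-1$ implies $B\le K-r-1$. So $\pi_j>0$ for $0\le j\le\min(B,r)$, and the hypergeometric formula gives
$$\frac{\pi'_j}{\pi_j}=\Big(1-\frac jr\Big)\frac{K-r}{K-r-B+j}.\tag{8}$$
This ratio is at least $1-j/r$. For $j\ge1$ it is at most $1$, because $rB\le jK$.

By symmetry,
$$G(u_{r+1},t)=\min_a\sum_j\pi_j[\phi(a)+\chi_j(a)-t]_+.$$
The same expression with $\pi'$ and an infimum gives $G(u_r,t)$. In these one-dimensional problems, a certificate consists of admissible weights $w_j$ and subgradients $-\sigma\in\partial\phi(a)$, $\xi_j\in\partial\chi_j(a)$. They must satisfy $\sum_j\pi_jw_j(\xi_j-\sigma)=0$, or the same equation with $\pi'$.

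Let $a$ be optimal for $u_{r+1}$ at level $t$. By Lemma 6, every certificate at $a$ has all weights equal to $1$. Hence $\phi(a)\ge t$, and balancing subgradients exist at $a$.

Subgradients that are balancing at another point are also balancing at $a$. Indeed, their supporting lines sum to the minimum of $\phi+\mathbb E\chi_J$, so each line is tight at $a$. We may thus fix arbitrary balancing subgradients $\xi_j$ at $a$.

Put $\sigma=\mathbb E\xi_J$. If $\sigma=0$, then $\phi(a)=0$ and every $\chi_j(a)=0$. The same scores would then be optimal for every $p$ supported on $[r+1]$, contradicting separation. So $\sigma>0$.

Let $m=\mathbb E\xi_{J'}/\sigma$. By (8) and $\xi_0=0$,
$$1-\frac{\mathbb E[J\xi_J]}{r\sigma}\le m\le1.$$
It remains to show that $m\le\mu(u_r,t)$ when $m>\mathbb P(J'\ge1)$.

Put $t'=\phi(a)\ge t$. Set $w_j=1$ for $j\ge1$, and $w_0=(m-\mathbb P(J'\ge1))/\pi'_0\in[0,1]$. These weights, with $\sigma$ and $\xi$, form a certificate of mass $m$ for $u_r$ at score $a$ and level $t'$. If $t'>t$, convexity of $G(u_r,\cdot)$ gives $m\le\mu(u_r,t)$.

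Now suppose that $t'=t$. Let $-s$ and $\xi_j^-$ be the left derivatives of $\phi$ and $\chi_j$ at $a$. Then $\xi_j^-\le\xi_j$ and $\sigma\le s$.

We claim that $\mathbb E\xi_J^-\ge s$. Otherwise, move $(\sigma,\xi)$ slightly towards $(s,\xi^-)$. The ratio $\mathbb E\xi_J/\sigma$ falls slightly below $1$. Since $\phi(a)=t$, lowering the weight for $j=0$ then gives a certificate for $u_{r+1}$ of mass below $1$, contradicting Lemma 6. The claim forces $\sigma=s$ and $\xi=\xi^-$.

We have shown that $a$ is optimal for $u_r$ at level $t$. Take a certificate $(\tilde w,\tilde\sigma,\tilde\xi)$ there of mass $\mu(u_r,t)$. Whenever $\xi_j^->0$, we have $\chi_j(a)>0$, so $\tilde w_j=1$. Therefore
$$s\,\mu(u_r,t)\ge\tilde\sigma\,\mu(u_r,t)=\sum_j\pi'_j\tilde w_j\tilde\xi_j\ge\sum_j\pi'_j\xi_j^-=ms.$$
Dividing by $s>0$ completes the proof. ∎
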